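# On the Reciprocity of Equilibria in the Centrality Maximization Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the centrality maximization game, each node of a directed network places $m$ out-links so as to maximize its own Bonacich (PageRank) centrality with discount factor $\beta$. For $m\le2$, all strict Nash equilibria are known to be undirected, and so are all strongly connected equilibria except one graph on five nodes. We determine how much of this survives as $m\to\infty$. For fixed $\beta\le1/2$, the least possible fraction of reciprocated links is $(4+o(1))/m$ among strongly connected equilibria and $(16/3+o(1))/m$ among strict equilibria. The upper bounds come from explicit graphs and hold for every fixed $\beta\in(0,1)$, where they are asymptotically tight within a factor $4/3$. For $\beta$ close to one, we show that the lower bound with constant $4$ fails.

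## 1. Introduction

Centrality measures rank the nodes of a network by their position in it. The measure of Bonacich (1987), in the normalized form known as PageRank (Brin and Page (1998)), is the solution of
$$\pi_i=\beta\sum_{j\in N_i^-}\frac{\pi_j}{d_j}+(1-\beta)\eta_i .\tag{1}$$
Here $N_i^-$ is the set of in-neighbors of $i$, $d_j$ is the out-degree of $j$, $\eta$ is a positive probability vector and $\beta\in(0,1)$ is a discount factor. A node raises its centrality by linking to nodes from which a random walk soon comes back (Avrachenkov and Litvak (2006), de Kerchove et al. (2008)). One therefore expects selfish nodes to reciprocate each other's links.

Several results support this expectation. When out-degrees are unconstrained, strongly connected equilibria are undirected (Hopcroft and Sheldon (2008)). Castaldo et al. (2020) studied the game in which every node has exactly $m$ out-links, a potential game by Cominetti et al. (2018). For $m\le2$ they proved that strict equilibria are undirected, and that the only strongly connected equilibrium with an unreciprocated link is the five-node Butterfly graph. Catalano et al. (2025) obtained locality properties and necessary conditions for equilibrium for arbitrary out-degrees. Both papers conclude that the game favors undirected networks.

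For general $m$, the best quantitative form of this conclusion known to us is much weaker. The node most likely to send the walk back is always an in-neighbor (Hopcroft and Sheldon (2008); see Avis et al. (2014), Lemma 4.1). Hence at least a fraction $1/m$ of the links of a strongly connected equilibrium are reciprocated. As we recall it, Catalano et al. (2025) count undirected links in this way. We know of no earlier result that locates the worst case between $1/m$ and a constant.

In this paper we show that the worst case has order $1/m$. For every $m\ge3$ we construct a strongly connected graph that is an equilibrium for all $\beta$, and in which the average node has fewer than $4$ of its $m$ links reciprocated. For fixed $\beta$ and large $m$, we construct strict equilibria in which this average is below $16/3$. We then prove that both constants are asymptotically optimal for fixed $\beta\le1/2$. For fixed $\beta>1/2$ we obtain the asymptotic lower bounds $3$ and $4$, respectively, and leave the exact constants open.

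Section 2 defines the game and Section 3 recalls its best responses. Section 4 states the results, Section 5 proves them, and Section 6 lists open questions.

## 2. The model

The players are the nodes of a set $\mathcal V$ of size $n\ge m+1$. Player $i$ chooses a set $x_i\subseteq\mathcal V\setminus\{i\}$ of size $m$. We identify the configuration $x=(x_i)_i$ with the directed graph that has a link $i\to j$ whenever $j\in x_i$. The utility of $i$ is its centrality (1) in this graph. The game is denoted by $\Gamma(\mathcal V,\beta,\eta,m)$.

**Definition 1.** Nodes $i,j$ are *partners* if $i\to j$ and $j\to i$. Links between partners are *reciprocated*, and all other links are *one-way*. A *clique* is a set of pairwise partners. We write $r_i$ for the number of partners of $i$, and put
$$\mu(x)=\frac1n\sum_{i\in\mathcal V}r_i .$$

The fraction of reciprocated links is $\mu(x)/m$, and $x$ is undirected exactly when $\mu(x)=m$. We ask how small $\mu$ can be at equilibrium.

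## 3. Preliminaries

**Definition 2.** A configuration $x$ is a *Nash equilibrium* if each $x_i$ is a best response, that is, it maximizes the utility of $i$ given the other actions. It is *strict* if all these best responses are unique.

Let $A$ be the adjacency matrix of $x$. Put $q=\beta/m$, $B=1/(1-\beta)$, and
$$G=\sum_{l\ge0}q^lA^l,\qquad g=\frac{G-I}{q}=\sum_{l\ge1}q^{l-1}A^l .$$
Since $(A^l)_{ws}\le m^{l-1}$ for $l\ge 1$, we have $0\le g_{ws}\le B$. Every row of $g$ sums to $mB$. Splitting a walk at its first or last link gives
$$g_{ws}=\mathbf 1_{w\to s}+q\sum_{u\in x_w}g_{us},\tag{2}$$
$$g_{ws}=\mathbf 1_{w\to s}+q\sum_{u\in N_s^-}g_{wu}.\tag{3}$$

The next criterion is known in equivalent forms (Hopcroft and Sheldon (2008), Castaldo et al. (2020)). We include the proof to fix notation.

**Proposition 3.** *The action $x_s$ is a best response if and only if $g_{ws}\ge g_{w's}$ for all $w\in x_s$ and $w'\notin x_s\cup\{s\}$. It is the unique best response if and only if all these inequalities are strict. The same holds with $G$ in place of $g$.*

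*Proof.* Let $h_w=\mathbb E_w[\beta^T]$, where $T$ is the hitting time of $s$ for the random walk with transition matrix $A/m$. Then $h$ does not depend on $x_s$, and $G_{ws}=h_wG_{ss}$. Also $G_{ss}=(1-q\sum_{w\in x_s}h_w)^{-1}$. The utility of $s$ equals $(1-\beta)G_{ss}\sum_w\eta_wh_w$, so it is strictly increasing in $\sum_{w\in x_s}h_w$. ∎

In particular, the equilibria do not depend on $\eta$. Let $\mu^{\rm sc}(m,\beta)$ be the infimum of $\mu(x)$ over strongly connected Nash equilibria of all sizes $n$. Let $\mu^{\rm st}(m,\beta)$ be the infimum over strict Nash equilibria. The classification of Castaldo et al. (2020) gives $\mu^{\rm st}(2,\beta)=2$ and $\mu^{\rm sc}(2,\beta)=8/5$.

**Remark 4.** The infimum over all equilibria is trivially zero: to a clique of size $m+1$, add many nodes that link into it and receive no links. However, each sink component of an equilibrium is itself an equilibrium, by Proposition 3. Lower bounds on $\mu^{\rm sc}$ therefore apply to all sink components.

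## 4. Main results

### 4.1 The case of strongly connected equilibria

We begin with a family of graphs.

**Definition 5.** Write $m\ge3$ as $m=2k+t$ with $t\in\{1,2\}$, and let $d=k+t+1$. The graph $\mathcal H_m$ consists of the following disjoint sets:

- cliques $K_1,\dots,K_{kd+1}$, each of $k$ nodes called *hubs*;
- for each unordered pair $\{i,j\}$, a clique $C_{ij}$ of $t+1$ nodes, called a *cell*, with a distinguished node $a_{ij}$ called its *port*.

Every node of $C_{ij}$ links to all of $K_i\cup K_j$. The $kd$ ports $a_{ij}$, $j\ne i$, are divided among the hubs of $K_i$, $d$ to each, and every hub links to its own ports. All out-degrees equal $m$.

**Theorem 6.** *For every $m\ge3$ and every $\beta\in(0,1)$, the graph $\mathcal H_m$ is a strongly connected Nash equilibrium, and $\mu(\mathcal H_m)<4$.*

**Theorem 7.** *For fixed $\beta\in(0,1)$,*
$$\liminf_{m\to\infty}\mu^{\rm sc}(m,\beta)\ge\begin{cases}4&\text{if }\beta\le1/2,\\3&\text{if }\beta>1/2.\end{cases}$$

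The bound $4$ does not extend to all discount factors.

**Proposition 8.** *There is $\beta_0<1$ such that $\liminf_{m\to\infty}\mu^{\rm sc}(m,\beta)\le107/28<4$ for every $\beta\in(\beta_0,1)$.*

### 4.2 The case of strict equilibria

The hubs of $\mathcal H_m$ are indifferent among many actions. Low reciprocity does not require such ties.

**Theorem 9.** *For all large $m$ there is a strongly connected configuration $\mathcal S_m$ with $\mu(\mathcal S_m)<16/3$, such that the following holds. For every $\beta\in(0,1)$ there is $m_0(\beta)$ such that $\mathcal S_m$ is a strict Nash equilibrium whenever $m\ge m_0(\beta)$.*

Thus the best response dynamics has absorbing states in which almost every link is one-way.

**Theorem 10.** *For fixed $\beta\in(0,1)$,*
$$\liminf_{m\to\infty}\mu^{\rm st}(m,\beta)\ge\begin{cases}16/3&\text{if }\beta\le1/2,\\4&\text{if }\beta>1/2.\end{cases}$$

The four theorems together give the exact constants.

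**Corollary 11.** *For fixed $\beta\in(0,1/2]$,*
$$\lim_{m\to\infty}\mu^{\rm sc}(m,\beta)=4,\qquad\lim_{m\to\infty}\mu^{\rm st}(m,\beta)=\frac{16}3 .$$

## 5. Proofs of the results

In asymptotic statements $\beta$ is fixed and $m\to\infty$. All error terms are uniform in $n$ and $x$. We first collect four elementary facts.

**Lemma 12.**

1. *If $x_w\cup\{w\}=x_{w'}\cup\{w'\}$, then $g_{ws}=g_{w's}$ for $s\notin\{w,w'\}$.*
2. *Let $f(w)=q\sum_{u\in x_w}f(u)$ for all $w\in U$, and let $\lambda\ge0$. If $f\le\lambda$ at the head of every link leaving $U$, then $f\le\lambda$ on $U$.*
3. *If $|\varphi(w)-\mathbf 1_{w\to s}-q\sum_{u\in x_w}\varphi(u)|\le\varepsilon$ for all $w$, then $|g_{ws}-\varphi(w)|\le B\varepsilon$ for all $w$.*
4. *Suppose that all links entering a clique $C$ end in one node $a$, and let $P=N_a^-\setminus C$. For each $c\in C$ there is $\theta_c>0$ such that $G_{wc}=\theta_c\sum_{v\in P}G_{wv}$ for all $w\notin C$.*

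*Proof.* For item 1, equation (2) gives $g_{ws}-g_{w's}=q(g_{w's}-g_{ws})$. For item 2, a maximum over $U$ exceeding $\lambda$ would be at most $\beta$ times itself. Item 3 holds because $qA$ has row sums $\beta$. For item 4, split each walk from $w$ to $c$ at its last entry into $C$. ∎

### 5.1 The case of strongly connected equilibria

**Proof of Theorem 6.** The graph is clearly strongly connected. Per cell, it has more than $t+1$ nodes, and its number of pairs of partners is
$$\binom{t+1}2+2+\frac{k-1}d<\binom{t+1}2+3=2(t+1).$$
Hence $\mu<4$.

We treat hubs and cells together. Either let $J=\{1\}$ and let $P$ consist of any one hub of $K_1$, or let $J=\{1,2\}$ and let $P$ consist of the two hubs linking to $a_{12}$. Put $f(w)=\sum_{v\in P}G_{wv}$. By Lemma 12(1), $f$ has a constant value $\lambda_{ij}$ on $C_{ij}$. With $\Psi_i=\sum_{w\in K_i}f(w)$,
$$\lambda_{ij}=q(\Psi_i+\Psi_j+t\lambda_{ij}),\qquad\Psi_i=\mathbf 1_{i\in J}+q\Big((k-1)\Psi_i+\sum_{j\ne i}\lambda_{ij}\Big).\tag{4}$$
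In the variables $\lambda_{ij}$ and $\Psi_i/k$ this system is a contraction. Its solution is therefore unique, and invariant under permutations of the indices that preserve $J$. So all cells with exactly one index in $J$ have the same value $\lambda$.

Let $U$ be the union of the cliques $K_j$ with $j\notin J$ and the cells with no index in $J$. Lemma 12(2) gives $f\le\lambda$ on $U$. For $i\in J$, $j\notin J$ and $w\in K_i\setminus P$, it follows that
$$(1+q)f(w)=q(\Psi_i+d\lambda)\ge q\big(\Psi_i+\Psi_j+(t+1)\lambda\big)=(1+q)\lambda .$$

If $P=\{v\}$, we have shown that $f\ge\lambda$ on $x_v$ and $f\le\lambda$ outside $x_v\cup\{v\}$. So every hub plays a best response.

Now let $P=\{v,v'\}$. Since $\Psi_1=\Psi_2$, both $(1+q)f(v)$ and $(1+q)f(v')$ equal $1+q(\Psi_1+(d-1)\lambda+\lambda_{12})$. By Lemma 12(2), $f$ attains its maximum on $P$. Thus $f\ge\lambda$ on $K_1\cup K_2$, and $f\le\lambda$ outside $K_1\cup K_2\cup C_{12}$.

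Let $c\in C_{12}$. Lemma 12(4) gives $G_{wc}=\theta_cf(w)$ outside the cell. The nodes $c'\ne c$ of the cell share a value $G_{c'c}\le G_{cc}$. As $\Psi_2\ge k\lambda\ge\Psi_3$,
$$(1-tq)G_{c'c}\ge q\theta_c(\Psi_1+\Psi_2)\ge q\theta_c(\Psi_1+\Psi_3)=(1-tq)\theta_c\lambda .$$
So $G_{wc}\ge\theta_c\lambda$ on $x_c$, and $G_{wc}\le\theta_c\lambda$ outside $x_c\cup\{c\}$. Hence $c$ plays a best response. ∎

We turn to the lower bound. In Lemmas 13–16, $x$ is an arbitrary Nash equilibrium and $\kappa=\min\{1,(1-\beta)/\beta\}$.

**Lemma 13.** *If $s$ receives a one-way link, then $r_s\ge\kappa m$.*

*Proof.* For any node $s$, take $h$ as in Proposition 3 and let $S=\sum_{w\in x_s}h_w$. The sum of $h$ over at most $m$ nodes other than $s$ is at most $S$. This gives the first statement below, and summing it over $x_s$ gives the second:
$$q\mathbf 1_{w\to s}\le h_w\le q\mathbf 1_{w\to s}+qS\quad(w\ne s),\qquad S\le qBr_s.\tag{5}$$
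Let $w'\to s$ be one-way. If $r_s<m$, there is also a one-way link $s\to w$. Then $q\le h_{w'}\le h_w\le q^2Br_s$, so $r_s\ge m(1-\beta)/\beta$. ∎

Let $D=m^{1/3}$, with $m$ large. Call a node $i$ *light* if $r_i\le D$ and *heavy* otherwise. By Lemma 13, every link into a light node is reciprocated. For a light node $a$, the set $T_a=x_a\setminus N_a^-$ therefore consists of at least $m-D$ nodes, all of them heavy.

**Lemma 14.** *Let $a$ be light, and suppose that $w'\to u\to a$ for some $u$ and some $w'\notin x_a\cup\{a\}$. Then at least $(\kappa-o(1))m$ links go from $T_a$ to $N_a^-$.*

*Proof.* Take $h$ with target $a$, and let $n_w=|x_w\cap N_a^-|$. Let $\bar h$ and $\bar n$ be the averages of $h_w$ and $n_w$ over $T_a$. It suffices to show that $\bar n\ge\kappa-o(1)$.

By (5), $h\le q(1+qBD)$ on $N_a^-$. The nodes of $T_a$ have the largest values of $h$ outside $N_a^-\cup\{a\}$. So the sum of $h$ over at most $m$ nodes outside that set is at most $m\bar h$. Hence
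$$h_w\le q^2(1+qBD)n_w+\beta\bar h\qquad(w\in T_a),$$
and averaging gives $\bar h\le Bq^2(1+qBD)\bar n$.

If all these $n_w$ are positive, then $\bar n\ge1$. Otherwise take $w\in T_a$ with $n_w=0$. Then $q^2\le h_{w'}\le h_w\le\beta\bar h$, so $\bar n\ge(1-\beta)/\beta-o(1)$. ∎

A *cluster* is a connected component of the partner relation on the light nodes. A light node is a *port* if it has a heavy partner, and *inner* otherwise. A port is *small* if it has at most five light partners.

An inner node $b$ is a partner of every other node of its cluster. Indeed, otherwise some node $w'$ of the cluster is at distance two from $b$, and Lemma 14 applies. But at most $D^2=o(m)$ links end in $N_b^-$.

For a heavy node $v$, let $\ell_v$ and $e_v$ be its numbers of light and heavy partners. Thus $D<\ell_v+e_v\le m$.

**Lemma 15.** *Let $a,a'$ be distinct small ports that are not partners. If $v$ is the only heavy partner of each of them, then $e_v\ge m-O(D)$.*

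*Proof.* We first show that almost all out-neighbors of $a$ link to $v$. For $c\in\{a,a'\}$, let $Z_c$ consist of the in-neighbors of $c$ and the in-neighbors of its light partners. Then $|Z_c|\le6+5D$.

Put $\varepsilon=5qBD$. By (3), $g_{wc}\ge qg_{wv}$ for every $w$. Applying (3) twice gives $g_{wc}\le q(g_{wv}+\varepsilon)$ for $w\notin Z_c$. Proposition 3 now yields
$$g_{wv}\ge g_{w'v}-\varepsilon\qquad(w\in x_c\setminus Z_c,\ \ w'\notin x_c\cup\{c\}).\tag{6}$$

Let $M$ be the maximum of $q\sum_{u\in X}g_{uv}$ over all sets $X$ of $m$ nodes, and let $X$ attain it. Match $x_{a'}\setminus X$ with $X\setminus x_{a'}$. Inequality (6) applies to all but $O(D)$ matched pairs, and each remaining pair differs by at most $B$. So (2) gives $g_{a'v}\ge1+M-o(1)$.

Using (6) with $c=a$ and $w'=a'$, we get $g_{wv}>M$ for all $w\in x_a\setminus Z_a$. By (2), each such $w$ links to $v$.

We next show that $v$ links back to almost all of them. The argument is a form of the domination principle of potential theory. Let $\psi$ be the row vector with entries $\psi_w=g_{aw}-g_{vw}$. Its entries sum to zero, and (3) gives
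$$\psi=\mathbf 1_{x_a}-\mathbf 1_{x_v}+q\psi A.\tag{7}$$
A node $w\in x_a\setminus Z_a$ links to $v$ and not to $a$. Proposition 3, applied to player $w$, gives $\psi_w\le0$. Summing (7) over $U=\{w:\psi_w>0\}$ therefore gives
$$\sum_{w\in U}\psi_w\le|Z_a|+\beta\sum_{w\in U}\psi_w .$$
Hence $\|\psi\|_1\le2B|Z_a|$. By (7) again, $|x_a\triangle x_v|\le2\|\psi\|_1=O(D)$.

So $m-O(D)$ nodes of $x_a\setminus Z_a$ are partners of $v$. They lie in $T_a$ and are therefore heavy. ∎

Define the *weight* of a light node $a$ by
$$\omega(a)=\sum_{v\text{ heavy partner of }a}\Big(2+\frac{e_v}{\ell_v}\Big).$$
Let $\omega_0=6$ if $\beta\le1/2$, and $\omega_0=4$ otherwise.

**Lemma 16.** *Let $H$ be the number of heavy nodes. With at most $6H$ exceptions, every small port has weight at least $\omega_0-o(1)$.*

*Proof.* Ports with at least three heavy partners have weight at least $6$.

Consider the small ports whose only heavy partner is a given node $v$. If there are at most six, declare them exceptional. Otherwise two of them are not partners. Lemma 15 then gives $e_v/\ell_v\ge4$ for large $m$, so they all have weight at least $6$.

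Finally, let the small port $a$ have exactly two heavy partners $v,v'$. Its weight is at least $4$, so assume $\beta\le1/2$. If $\ell_v\le6$, then $e_v/\ell_v\ge(D-6)/6$ and we are done.

Otherwise $v$ has a light partner $w'\ne a$ that is not a partner of $a$. By Lemma 14, at least $(1-o(1))m$ links go from $T_a$ to $N_a^-$. At most $5D$ of them end in light nodes. Since $\kappa=1$, Lemma 13 shows that all out-links of nodes in $T_a$ are reciprocated. Thus $e_v+e_{v'}\ge(1-o(1))m$, and convexity gives
$$\omega(a)\ge4+\frac{e_v}{m-e_v}+\frac{e_{v'}}{m-e_{v'}}\ge6-o(1).\qquad∎$$

**Proof of Theorem 7.** Let $x$ be a Nash equilibrium. We may assume $\mu(x)\le6$, so that $H\le6n/D=o(n)$. Give each light node a *charge* equal to its weight plus its number of light partners, and add $6$ for each exceptional port. The weights sum to at most $\sum_{v\text{ heavy}}(2\ell_v+e_v)$. So the total charge is at most $n\mu(x)+36H$.

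To prove $\mu(x)\ge\gamma-o(1)$ for a constant $\gamma\le\omega_0$, it is thus enough to show that every cluster has average charge at least $\gamma-o(1)$.

Consider a cluster with $p$ ports and $t$ inner nodes. Every port has charge at least $\omega_0-o(1)$, and every inner node has charge $p+t-1$. This settles the cases $t=0$ and $p+t\ge7$. In the remaining cases all ports are small and have at least $t$ light partners. The charge of the cluster, minus $\gamma(p+t)$, is then at least $Q(p,t)-o(1)$, where
$$Q(p,t)=p(\omega_0+2t-\gamma)+t(t-1-\gamma).\tag{8}$$
This expression is increasing in $p$.

Now let $x$ be strongly connected. Then $p\ge1$, since a cluster without ports receives no link from outside. Take $\gamma=(\omega_0+2)/2\in\{3,4\}$. Then $Q(1,t)=(t-1)(t-\gamma+2)\ge0$ for every integer $t\ge1$. ∎

**Proof of Proposition 8.** Let $m=21k+2$. We use the following nodes.

- There are $7k(14k+3)$ *cores*, each a clique of $14k$ nodes split into seven equal parts.
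- Each part has its own $7k+3$ *relays*, to which all its nodes link. Every relay links to its whole core.
- There are $7(7k+3)(7k+2)$ cliques of $7k$ *hubs*. They are grouped into $7(7k+3)$ blocks of $7k+2$ cliques. The relays of each core are indexed by the blocks.
- For each core $C$ and hub clique $K$ there is a cell $\{a,b\}$, said to lie at $C$ and at $K$.

For such a cell, let $v$ be the relay of $C$ indexed by the block of $K$. The nodes $a,b$ link to each other, to $v$, and to all of $C\cup K$. The port $a$ receives a link from $v$ and from one hub $v'\in K$, with $14k+3$ ports assigned to each hub.

All out-degrees equal $m$ and the graph is strongly connected. Per cell, there are $2+o(1)$ nodes and
$$3+\frac{\binom{14k}2+14k(7k+3)}{7(7k+3)(7k+2)}+\frac{\binom{7k}2}{7k(14k+3)}=3+\frac47+\frac14+o(1)$$
pairs of partners. Hence $\mu\to107/28$.

We first identify the exact ties. Let $s$ be a node outside the cells. As in (4), the averages of $G_{\cdot s}$ over cores and hub cliques, together with its values on relays and cells, solve a closed contracting system. Apart from its source term, this system is invariant under permutations of the cores and under permutations of the hub cliques that map blocks to blocks. Therefore $g_{\cdot s}$ is constant:

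- on the cells at $K$, if $s\in K$;
- on the relays of $C$, if $s\in C$;
- on the cells linking to $s$, if $s$ is a relay.

Next define an approximation $\varphi_s$ of $g_{\cdot s}$ by the following table.

| Target $s$ | Values $\varphi_s(w)$, $w\neq s$ | Equations | Solution at $\beta=1$ |
|---|---|---|---|
| hub in $K$ | $X$ on $K$; $Y$ on cells at $K$ | $X=1+\beta\frac{X+2Y}3$, $Y=1+\beta\frac X3$ | $X=\frac{15}4$, $Y=\frac94$ |
| node of $C$ | $X$ on $C$; $W$ on its relays; $Y$ on cells at $C$ | $X=1+\beta\frac{2X+W}3$, $W=1+\beta\frac{2X+Y}3$, $Y=1+\beta\frac{2X}3$ | $X=39$, $W=36$, $Y=27$ |
| relay of $C$ | $X+\mathbf 1_{w\to s}$ on $C$; $W$ on its relays; $Y+\mathbf 1_{w\to s}$ on cells at $C$ | $X=\beta\frac{2\bar X+W}3$, $W=\beta\frac{2\bar X+Y}3$, $Y=\beta\frac{2\bar X}3$, where $\bar X=X+\frac17$ | $X=\frac{26}7$, $W=\frac{24}7$, $Y=\frac{18}7$ |

Set $\varphi_s=0$ at the unlisted nodes other than $s$, and set $\varphi_s(s)=q\sum_{u\in x_s}\varphi_s(u)$. A node outside the support has at most one link into it. So $\varphi_s$ satisfies (2) up to $O(1/m)$, and Lemma 12(3) gives $g_{\cdot s}=\varphi_s+O(1/m)$.

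The three systems are nonsingular at $\beta=1$. All strict inequalities between the resulting values thus persist on an interval $(\beta_0,1)$. Fix $\beta$ in it and let $m$ be large. Together with the exact ties, the inequalities
$$\tfrac{15}4>\tfrac94>0,\qquad39>36>27,\qquad\tfrac{26}7>1+\tfrac{18}7>\tfrac{24}7$$
show that hubs, core nodes and relays play best responses.

By Lemma 12(4), the nodes of a cell rank the outside nodes $w$ by $G_{wv}+G_{wv'}$. The nodes $v,v'$ come first. Outside the cell, $\varphi_v$ and $\varphi_{v'}$ have disjoint supports. Since $\min\{\frac{26}7,\frac{15}4\}>\max\{\frac{25}7,\frac94\}$, the rest of $C\cup K$ comes next. Finally $g_{ab},g_{ba}\ge1$, whereas (3) bounds $g_{wa}$ and $g_{wb}$ by $3qB$ at the outside nodes $w$ to which the cell does not link. So $a$ and $b$ also play best responses. ∎

### 5.2 The case of strict equilibria

To remove the ties, we replace the hub cliques by graphs modeled on the square of a $7$-cycle. The following lemma provides the strict inequalities we need.

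Put $\alpha=\beta/2$ and $z=\alpha(1+\alpha)/4$, so that $z<3/16$. With $E=\{\pm1,\pm2\}\subset\mathbb Z_7$, define $y_j,\xi_j$ for $j\in\mathbb Z_7$ by
$$y_j=\mathbf 1_{j\in E}+\xi_j,\qquad\xi_j=z\sum_{i\in E}y_{j+i}.$$
Since $4z<1$, the solution is unique, positive and increasing in $z$. It satisfies $y_j=y_{-j}$ and $\xi_0=y_0$.

**Lemma 17.** *We have $y_1>\max\{y_0,y_2,y_3\}$, and $\xi_j<y_0$ for $j\ne0$. Moreover,*
$$(1+\alpha)y_0<1+y_0<(1+\alpha)y_2.$$

*Proof.* The equations are
$$\begin{aligned}y_0&=2z(y_1+y_2),&y_1&=1+z(y_0+y_1+y_2+y_3),\\y_2&=1+z(y_0+y_1+2y_3),&y_3&=z(y_1+2y_2+y_3).\end{aligned}\tag{9}$$
From $y_1-y_2=z(y_2-y_3)$ we get $y_1<(1+z)y_2$. Hence $(1-z)y_3<z(3+z)y_2<(1-z)y_2$. It follows that $y_3<y_2<y_1$ and $y_0<4zy_1<y_1$.

The second claim follows from $\xi_2<\xi_1$ and
$$y_0-\xi_1=z(y_1+y_2-y_0-y_3)>0,\qquad y_0-\xi_3=z(y_1-y_3)>0 .$$

Using $y_0>4zy_2$, $y_3>3zy_2$ and $z\ge\alpha/4$, we obtain
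$$1+y_0-y_2=z(y_1+2y_2-y_0-2y_3)<3z(1-3z)y_2\le\tfrac{3\alpha}4(1+\alpha)\big(1-\tfrac{3\alpha}4\big)y_2<\alpha y_2 .$$

Finally, insert $z=3/16$ and $(y_0,y_1,y_2,y_3)=(384,528,496,352)/192$ in the right-hand sides of (9). The result is $(384,522,495,351)/192$, which is no larger in any coordinate. By monotone iteration, the true solution has $y_0\le2$. So $\alpha y_0<1$. ∎

**Proof of Theorem 9.** *Hub graphs.* Let $k_1=k_3=\lfloor(m-3)/2\rfloor$, $k_2=k_4=\lceil(m-3)/2\rceil$ and $d_i=m-k_i$. Write $m-6=\sigma_1+\dots+\sigma_4$ with integers as equal as possible. Let $L$ be the least even integer with $L\ge m/8+1$.

Take seven classes of $L$ vertices, labeled by $\mathbb Z_7$. Join two vertices by a *short* edge if their labels differ by $\pm1$, and by a *long* edge if they differ by $\pm2$. The edges between the first half of class $j$ and the second half of class $j+1$, over all $j$, split into $L/2$ perfect matchings. The same holds with $j+2$.

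The integers $2L-\sigma_i$ and $2L-(k_i-\sigma_i)$ are nonnegative and bounded. Deleting $O(1)$ of the matchings therefore gives a graph $F_i$ in which each vertex has $\sigma_i$ short edges and $k_i$ edges in total. Write $F(v)$ for the neighbors of $v$ and $S(v)$ for its short neighbors. Write $F[v]$ and $S[v]$ when $v$ itself is included.

*Construction.* Consider the four-dimensional grid with $7Ld_i$ points in direction $i$. To each line in direction $i$, attach a copy of $F_i$, whose vertices we call hubs. Divide the points of the line among these hubs, $d_i$ to each.

At each point place a cell $\{a,b,c\}$, with ports $a,c$ and inner node $b$. Let $v_1,\dots,v_4$ be the hubs that own the point, one in each direction. Set
$$x_a=\{b\}\cup F[v_1]\cup F[v_2],\qquad x_c=\{b\}\cup F[v_3]\cup F[v_4],\qquad x_b=\{a,c\}\cup\bigcup_{i=1}^4S[v_i].$$
We call $a$ a port of $v_1$ and $v_2$, and $c$ a port of $v_3$ and $v_4$. Each hub $v$ links to $F(v)$ and to its own ports. This defines $\mathcal S_m$.

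All out-degrees equal $m$, and for large $m$ the reciprocated links already connect the graph. Per cell, there are more than $3$ nodes and $6+\sum_ik_i/(2d_i)<8$ pairs of partners. Hence $\mu<16/3$.

*Best response of a hub.* Fix a hub $v$, and shift the labels of its copy so that $v$ has label $0$. For each hub $w$ of this copy, with label $j$, define
$$\varphi_v=\begin{cases}\mathbf 1_{w\in F(v)}+\xi_j+\alpha(\mathbf 1_{w\in F[v]}+\xi_j)&\text{at }w,\\\mathbf 1_{w\in F[v]}+\xi_j&\text{at the ports of }w,\\\mathbf 1_{w\in S[v]}+z(y_{j-1}+y_{j+1})&\text{at the inner nodes of cells owned by }w.\end{cases}$$
Set $\varphi_v=0$ elsewhere. All but $O(1)$ hubs of the copy with label $j$ have value $(1+\alpha)y_j$. Since $qL(1+\alpha)=z+O(1/m)$,
$$q\sum_{u\in F(w)}\varphi_v(u)=\xi_j+O(1/m),\qquad q\sum_{u\in S(w)}\varphi_v(u)=z(y_{j-1}+y_{j+1})+O(1/m).$$
Together with $qd_i=\alpha+O(1/m)$, this verifies (2) up to $O(1/m)$ on the support of $\varphi_v$.

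Two lines share at most one point. So a node outside the support has at most one link into it, and none to $v$. Lemma 12(3) now gives $g_{\cdot v}=\varphi_v+O(1/m)$.

By Lemma 17, the values of $\varphi_v$ on $S(v)$, on $F(v)\setminus S(v)$ and on the ports of $v$ satisfy, in this order,
$$(1+\alpha)y_1>(1+\alpha)y_2>1+y_0.\tag{10}$$
At every node outside $x_v\cup\{v\}$,
$$\varphi_v\le\max\{(1+\alpha)y_0,\ y_1,\ 1+2zy_1\}<1+y_0.\tag{11}$$
These gaps depend only on $\beta$. Hence $x_v$ is the unique best response for large $m$.

*Best response of a port.* By (3), $g_{wa}\ge1$ for $w\in\{b,v_1,v_2\}$. For every other $w\ne a$,
$$g_{wa}=q\big(\varphi_{v_1}(w)+\varphi_{v_2}(w)+\mathbf 1_{w=c}+O(1/m)\big).$$
The supports of $\varphi_{v_1},\dots,\varphi_{v_4}$ are disjoint outside the cell, and $\varphi_{v_1}(c)=\varphi_{v_2}(c)=0$. By (10) and (11), the main term in parentheses is at least $(1+\alpha)y_2$ on $F(v_1)\cup F(v_2)$, and at most $1+y_0$ elsewhere. So $x_a$ is the unique best response. The same argument applies to $c$.

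*Best response of an inner node.* We have $g_{ab},g_{cb}\ge1$ and $g_{v_ib}\ge q$. For every other $w\ne b$, repeated use of (3) gives
$$g_{wb}=q^2\Big(\sum_{i=1}^4\varphi_{v_i}(w)+O(1/m)\Big).$$
The sum equals $(1+\alpha)y_1$ on $\bigcup_iS(v_i)$ and is at most $(1+\alpha)y_2$ elsewhere. So $x_b$ is the unique best response. ∎

**Proof of Theorem 10.** The proof of Theorem 7, up to (8), holds for every Nash equilibrium. Let $x$ be strict, and let $C$ be a cluster with $t\ge1$ and $p+t\le6$. Fix an inner node $b\in C$. We claim that $p\ge2$.

If $p=0$, then $g_{wb}=0$ for all $w\notin C$. The node $b$ links to some of these nodes. It also omits one, since otherwise $n=m+1$ and no node is light. This contradicts strictness.

If $p=1$, then $C$ is a clique entered only through its port $a$. By Lemma 12(4), $a$ and $b$ rank the nodes outside $C$ identically. Each links to $m-t$ of them, and strictness forces the same choice. Hence $x_a\cup\{a\}=x_b\cup\{b\}$. A heavy partner $v$ of $a$ links to $a$ and not to $b$, although $g_{av}=g_{bv}$ by Lemma 12(1). This again contradicts strictness.

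Now take $\gamma=(2\omega_0+4)/3\in\{4,16/3\}$ in (8). Then $Q(p,t)\ge Q(2,t)=(t-1)(t-\gamma+4)\ge0$ for every integer $t\ge1$. ∎

## 6. Conclusion

The undirected structure of equilibria with one or two out-links does not persist for large $m$. For every fixed discount factor, the least fraction of reciprocated links has order $1/m$, both for strongly connected and for strict equilibria. For $\beta\le1/2$ the leading constants are $4$ and $16/3$.

We have not determined the constants for $\beta>1/2$. Proposition 8 shows that the answer for strongly connected equilibria depends on $\beta$, and it would be interesting to know where it first falls below $4$. Our lower bounds are not uniform as $\beta\to1$, so the regime in which $1-\beta$ shrinks with $m$ is also open. Finally, these are worst-case results, and they do not describe the equilibria that the best response dynamics reaches from a random configuration.
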